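# What a prior costs: Bayesian forecasting with side information

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binary outcome is to be forecast from side information. The data are i.i.d., the side information takes $N$ values, and the outcomes are noisy labels from a known class of VC dimension $d$. A simple non-Bayesian predictor then has cumulative squared error $O(d\log^2T)$ in $T$ steps, whatever $N$ is. We determine how close a Bayesian predictor can come when its prior is an arbitrary distribution over regression functions, inside or outside the model. Up to a factor $O(\log^2 T)$, the error of the best prior on the worst class is
$$\min\{\,T,\ \ d\log(eN/d),\ \ \sqrt{dT}+\log\log N\,\}.$$
To reach a small constant average error, a non-Bayesian predictor needs $\Theta(d)$ observations, the best prior on the model needs $\Theta(d\log(eN/d))$, and the best of all priors needs $\Theta(d+\log\log N)$. Thus, moving the prior outside the model can save exponentially many observations, but cannot close the gap.

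## 1 Introduction

We consider probability forecasting with side information. At step $t$ a point $x_t$ is drawn from an unknown distribution $P$. The predictor announces a probability that $y_t=1$, and then sees $y_t$. The true probability is $f(x_t)$, where $f$ belongs to a known set $C$. A Bayesian predictor starts with a prior over functions and announces the posterior mean at $x_t$.

Ryabko [15] constructed a sequence prediction problem in which every prior concentrated on the given set of predictors has linear regret, although sublinear regret is possible. He concluded that one may have to look outside that set. As he points out, this does not separate Bayesian from non-Bayesian inference. Indeed, the successful predictor in his example is itself a countable mixture.

This leaves two questions. *How much does a Bayesian gain by placing the prior outside the model? And how much is still lost when the prior may be placed anywhere?* Without side information the second question is empty, since any predictor is the Bayesian predictor of a point mass on itself. With side information it is not.

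We answer both questions for VC classes with label noise, with upper and lower bounds that match up to logarithmic factors in all three parameters. The lower bounds hold for a correct model, i.i.d. data and a bounded loss, and they assume nothing about the support of the prior. They give a polynomial gap on domains of moderate size: when the side information has about $\sqrt T$ bits, there is a class of dimension 2 on which every prior loses $\Omega(\sqrt T)$, while $O(\log^2T)$ is achievable. The upper bound comes from priors that deliberately declare some likely outcomes almost impossible, and that use the noise in the labels as a source of random bits.

**Prior work.** For a correct model and log loss, some prior over the laws of the *whole* process nearly matches any predictor [16]. In our setting such a prior would have to model $P$ and could tie it to $f$. We study the usual form of Bayesian regression, in which the prior on $f$ involves neither $P$ nor the points observed. Robins and Ritov [14] showed that ignoring the sampling design can prevent uniformly consistent estimation of a functional; see also [13]. Mixtures that do use the observed points are analysed for VC classes in [4]. The inconsistency results of [6, 8] concern particular families of priors.

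The usual way to prove that a prior works is to bound from below the mass it gives to functions near the truth. The distribution-free version of this condition governs learning with pure differential privacy [3, 11], and related limits of PAC-Bayes bounds appear in [9]. Feldman and Xiao [7] showed that, for lines in the plane over $\mathbb F_p$, the resulting sample size is of order $\log p$. We take our hard classes from them, and our bound for priors on $C$ is in the same spirit as theirs. However, prior mass does not determine the squared error of a general prior: by our upper bound, some prior learns these lines from $O(\log\log p)$ observations.

The construction uses several known devices: lexicographic priors [5], covers built from a small subsample [1], the square-root bound on posterior weights [2, 17], and Newman's method for shortening a random seed [12].

## 2 Preliminaries

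Logarithms are natural. The letters $c$ and $K$ denote positive absolute constants that may change from line to line. We write $E[Z;G]$ for the expectation of $Z1_G$.

Let $\mathcal X$ be a set of $N$ points and $H$ a class of its subsets. For $h\in H$, let $f_h$ equal $3/4$ on $h$ and $1/4$ elsewhere, and put $C:=\{f_h:h\in H\}$. If $H$ has VC dimension at most $d$ and $n\ge d$, then by Sauer's lemma it has at most $(en/d)^d$ traces on any set of at most $n$ points.

A *sample* $S$ is a finite multiset of pairs $(x,y)\in\mathcal X\times\{0,1\}$, and $S+A$ denotes the union of two samples. A *prior* is a probability measure $W$ on $[0,1]^{\mathcal X}$. Put
$$g[S]:=\prod_{(x,y)\in S}g(x)^y(1-g(x))^{1-y},\qquad W[S]:=\int g[S]\,dW(g).$$
Every sample can occur, so we require $W[S]>0$ for all $S$. The posterior is $dW_S:=g[S]\,dW/W[S]$, and the Bayesian predictor is $\varphi_W(x|S):=\int g(x)\,dW_S(g)$. Since $g[A]\le1$,
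$$W_{S+A}\le W_S\,/\,W_S[A].\tag{1}$$

Let the $x_t$ be i.i.d. from $P$, and let the labels be independent with $y_t=1$ having probability $f_h(x_t)$. Write $S_t$ for the first $t$ pairs. The loss of a predictor $\varphi$ is
$$L_T(\varphi,H):=\sup_{P,\ h\in H}\ \sum_{t=1}^TE\big(\varphi(x_t|S_{t-1})-f_h(x_t)\big)^2 .$$
This is its worst-case expected regret under the Brier score. Our subject is
$$B(T,d,N):=\max_H\ \inf_W\ L_T(\varphi_W,H),$$
where $H$ ranges over classes of VC dimension at most $d$ on $N$ points. The prior may depend on $H$ and $T$. Let $B_0(T,d,N)$ be the same quantity with $W$ concentrated on $C$.

For comparison, an empirical risk minimizer $\hat h$ based on $n\ge d$ observations satisfies $E\,P(\hat h\triangle h)\le K(d/n)\log(en/d)$ [10]. Forecasting with $f_{\hat h}$ therefore gives $L_T\le Kd\log^2(eT/d)$ for all $T\ge d$ and all $N$.

## 3 Main result

**Theorem 1.** *Let $T\ge1$, $N\ge3$ and $2\le d\le N$, and put*
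$$\Psi:=\min\{T,\ d\log(eN/d),\ \sqrt{dT}+\log\log N\}.$$
*Then*
$$c\,\Psi\ \le\ B(T,d,N)\ \le\ K\,\Psi\log^2(eT/\Psi).$$
*In contrast, $B_0(T,d,N)$ is within constant factors of $\min\{T,\ d\log(eN/d)\}$.*

**Remark 1 (Number of observations).** Fix a sufficiently small $\alpha>0$. The least $T$ with $B\le\alpha T$ is $\Theta(d+\log\log N)$, with constants depending only on $\alpha$. Indeed, $\Psi\ge T/2$ when $T\le d+\log\log N$, while $\Psi/T$ is as small as we wish when $T$ is a large multiple of $d+\log\log N$. For $B_0$ the least such $T$ is $\Theta(d\log(eN/d))$.

We first explain informally where the two unfamiliar terms come from. If all functions in the prior stay away from 0 and 1, each observation changes the posterior by a bounded factor. Finding one function among $N^d$ then takes about $d\log N$ steps. A prior can move faster by staking almost everything on $g(x)\approx0$. A label 1 at $x$ refutes this, and the posterior jumps to a reserve hypothesis, which may be chosen with $x$ in view. In this way the predictor *reads* the point $x$, at the price of a bad forecast.

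Reading a random fraction $\varepsilon$ of the points costs $\varepsilon T$. It yields a short list of candidates, one of which is wrong on only about $d/\varepsilon$ of the observed points. Balancing the two costs gives $\sqrt{dT}$.

The points to be read cannot be fixed in advance, because $P$ could avoid them. Nor can the prior simply draw them at random, because the posterior would favour the draws that miss the data. The randomness has to come from the data, and $\log\log N$ is the length of the seed. The lower bounds show that no prior avoids either cost.

### 3.1 Priors that read the data

The *status* of $x$ in a sample $S$ is the number of pairs $(x,1)$ in $S$, capped at 2. A *scan* is a decision tree that queries statuses, never twice for the same point on a path, and has a prior $V_\lambda$ on $\{1/4,3/4\}^{\mathcal X}$ at each leaf $\lambda$. A sample $S$ leads to a leaf $\lambda(S)$. A point is *blocked* for $S$ if it is queried on the way and has status 0 or 1. Let $\pi_S$ be the posterior of $V_{\lambda(S)}$ given those pairs of $S$ whose points are not blocked.

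**Lemma 1.** *For every scan there are priors $W^\delta$, $0<\delta<1$, such that*
$$\varphi_{W^\delta}(x|S)\to\int g(x)\,d\pi_S(g)\qquad(\delta\to0)$$
*for every $S$ and every $x$ not blocked for $S$.*

*Proof.* Put $\delta_j:=\delta^{5^{N-j}}$ for $j=1,\dots,N$. The prior has one component for each leaf $\lambda$. The component draws $g$ from $V_\lambda$ and modifies it along the path to $\lambda$. If the $j$th query on this path concerns $x$, the modification is given by the table, in which $u$ is the number of pairs $(x,1)$ in $S$.

| Answer | Value of $g(x)$ | Factor in the weight | Power of $\delta_j$ in weight $\times$ likelihood |
|---|---|---|---|
| 0 | $\delta_j^4$ | $1$ | $4u$ |
| 1 | $\delta_j^2$ | $\delta_j$ | $1+2u$ |
| 2 | unchanged | $\delta_j^4$ | $4$ |

The weight of the component is proportional to the product of its factors. The part of its likelihood not counted in the last column has a positive limit as $\delta\to0$.

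For every $u$, the true status has exponent at most 4, and the other two answers have exponents larger by at least 1. Suppose a leaf departs from the path of $S$ at query $j$. Its total exponent of $\delta$ exceeds that of $\lambda(S)$ by at least
$$5^{N-j}-4\sum_{i=j+1}^N5^{N-i}=1.$$
So the posterior weight of $\lambda(S)$ tends to 1. Within that component, the values at points that are not blocked have the posterior law given by $\pi_S$. ∎

### 3.2 Proof of the upper bounds

The loss never exceeds $T$. The uniform prior on $C$ has cumulative KL divergence at most $\log|H|\le d\log(eN/d)$, and by Pinsker's inequality the same bound holds for $L_T$. This proves the upper bound on $B_0$. For $B$, it leaves the case $\Psi=\sqrt{dT}+\log\log N<T$, in which $d<T$.

Let $r$ be the least integer with $(4/3)^r\ge2T^3\log(2N)$. Then $r\le K\Psi$, so we may assume $r\le T$. Put
$$\Lambda:=\log\frac{eT}d,\qquad\Lambda':=\log\frac{eT}r,\qquad\varepsilon:=\frac\Lambda2\sqrt{\frac dT}\le1,\qquad\theta:=\Big(\frac d{2T}\Big)^2 .$$

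**The scan.** It has two stages of queries, followed by the choice of a prior.

1. Query the points of $\mathcal X$ in a fixed order, until $r$ answers equal 1 or no points remain. Call the list of answers the *key* $\kappa$.
2. Query the remaining points of a set $Z_\kappa\subset\mathcal X$.
3. Let $R$ be the set of queried points with nonzero status. For each trace of $H$ on $R$, fix a representative in $H$ by a rule depending only on $R$. The prior $V_\lambda$ picks a representative $h'$ uniformly. It then replaces each value $f_{h'}(x)$ by $1-f_{h'}(x)$ independently with probability $\theta$.

For now, let the sets $Z_\kappa$ be independent and random, each containing each point independently with probability $\varepsilon$.

Let $f=f_h$ be the true function. Define $\operatorname{cost}(x|S)$ to be 1 if $x$ is blocked for $S$, and $(\int g(x)\,d\pi_S-f(x))^2$ otherwise. Fix any $x_1,\dots,x_n$ with $n\le T$. Let $S$ consist of these points with their random labels, and let $S^{-i}$ omit the $i$th pair. We will show that
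$$E\sum_{i=1}^n\operatorname{cost}(x_i|S^{-i})\le K\big(r\Lambda'+\varepsilon n+d\Lambda^2/\varepsilon\big).\tag{2}$$
Write $U$ for the set of distinct points among the $x_i$. The class $H$ has at most $e^{d\Lambda}$ traces on $U$.

**Few points are blocked.** Let $Y$ be the number of indices $i$ such that $x_i$ is blocked for $S^{-i}$. The second stage contributes at most $\varepsilon n$ to $EY$.

For $x\in U$, let $m_x$ be its multiplicity, $q_x$ the probability that it is queried in the first stage, and $a_x$ the probability that its status in $S$ is 1. We have
$$a_x=m_xf(x)(1-f(x))^{m_x-1}\le\min\{3/4,\ Ke^{-m_x/4}\}.$$
Whether $x$ is queried does not depend on the observations at $x$. Hence $\sum_xq_xa_x\le r$, and the first stage contributes
$$\sum_xq_xm_x\Pr\{\operatorname{Bin}(m_x-1,f(x))\le1\}\le12\sum_xq_xm_xa_x .$$
In the last sum, the terms with $m_x\le4\Lambda'$ add up to at most $4r\Lambda'$. The others add up to at most $Kne^{-\Lambda'}\le Kr$. Thus
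$$EY\le Kr\Lambda'+\varepsilon n.\tag{3}$$
If $x_i$ is blocked for $S$, it is also blocked for $S^{-i}$. So $\pi_S$ ignores at most $Y$ observations.

**Some representative is close to the truth.** At the leaf $\lambda=\lambda(S)$, take the representative that agrees with $h$ on $R$. Let $D\subset U$ be the set where it differs from $h$.

The set $Z_{\kappa(S)}$ is independent of $S$. Therefore the events "$x\in Z_{\kappa(S)}$ and $x$ has nonzero status", $x\in U$, are independent. Each has probability at least $\varepsilon/4$ and implies $x\in R$. Since $D$ misses $R$, a union bound over the traces gives $\Pr\{|D|>u\}\le e^{d\Lambda-\varepsilon u/4}$. Hence $E|D|\le Kd\Lambda/\varepsilon$.

Restrict all functions to $U$ for the rest of the proof of (2). Then $V_\lambda(f)\ge e^{-d\Lambda}\theta^{|D|}(1-\theta)^n$, and so
$$E\log\frac1{V_\lambda(f)}\le Kd\Lambda^2/\varepsilon.\tag{4}$$

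**The posterior is accurate.** Let
$$\bar V(g):=\sum_{h'}\theta^{|\{x\in U:\,g(x)\ne f_{h'}(x)\}|},$$
where $h'$ runs over the traces of $H$ on $U$. This function is not random, it dominates $V_\lambda$, and
$$\sum_g\sqrt{\bar V(g)}\le e^{d\Lambda}(1+\sqrt\theta)^n\le e^{d\Lambda+d}.$$
Put $\rho(g):=g[S]/f[S]$ and $\operatorname{err}(g):=|\{i:g(x_i)\ne f(x_i)\}|$. Then $E\sqrt{\rho(g)}=e^{-\beta\operatorname{err}(g)}$, where $\beta=\log(2/\sqrt3)$.

An ignored observation changes a likelihood ratio by a factor of at most 3. Using also $\pi_S(g)\le\sqrt{\pi_S(g)}$, we get
$$\pi_S(g)\le\big(3^Y\bar V(g)\rho(g)/V_\lambda(f)\big)^{1/2}.$$
By Jensen's inequality,
$$\beta\sum_g\pi_S(g)\operatorname{err}(g)\le\frac12\log\frac{3^Y}{V_\lambda(f)}+\log\sum_g\sqrt{\bar V(g)\rho(g)}\,e^{\beta\operatorname{err}(g)}.\tag{5}$$
Again by Jensen's inequality, the last term has expectation at most $d\Lambda+d$.

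Suppose $x_i$ is not blocked for $S^{-i}$. Then it is either not queried or has status 2 in both samples, so $\lambda(S)=\lambda(S^{-i})$. Thus $\pi_S$ is obtained from $\pi_{S^{-i}}$ by one update, and $\pi_{S^{-i}}\le3\pi_S$. It follows that $\operatorname{cost}(x_i|S^{-i})\le\pi_S\{g:g(x_i)\ne f(x_i)\}$. Hence
$$\sum_i\operatorname{cost}(x_i|S^{-i})\le Y+\sum_g\pi_S(g)\operatorname{err}(g),$$
and (2) follows from (3)–(5).

**Fixing the sets $Z_\kappa$.** Fix $n\le T$, the points $x_1,\dots,x_n$ and the values of $f$ on them. There are at most $(2N)^{2T}$ such cases. Averaged over the labels only, $\operatorname{cost}(x_n|S_{n-1})$ has the form $\sum_\kappa p_\kappa F_\kappa(Z_\kappa)$. Here $p_\kappa$ is the probability of the key $\kappa$, and $0\le F_\kappa\le1$.

If the first stage exhausts $\mathcal X$, then $F_\kappa$ is constant. Otherwise $\kappa$ prescribes status 1 at $r$ distinct points, so $p_\kappa\le(3/4)^r$. By Hoeffding's inequality, the sum exceeds its mean by more than $1/T$ with probability at most
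$$\exp\big(-2T^{-2}(4/3)^r\big)\le(2N)^{-4T}.$$
So the sets $Z_\kappa$ can be fixed in such a way that this happens in none of the cases.

Now let the $x_i$ be i.i.d. from any $P$. By (2) and exchangeability, the expected cost at step $n$ is at most
$$\frac1T+K\varepsilon+\min\Big\{1,\ \frac{K(r\Lambda'+\sqrt{dT}\,\Lambda)}n\Big\}.$$
The sum over $n\le T$ is at most $K(r\Lambda'^2+\sqrt{dT}\,\Lambda^2)$. This is at most $K\Psi\log^2(eT/\Psi)$, because $r$ and $\sqrt{dT}$ are at most $K\Psi$, and $u\log^2(e^2T/u)$ increases on $(0,T]$.

There are finitely many samples of size below $T$. Lemma 1, with $\delta$ small enough, therefore gives a prior whose loss exceeds this bound by at most 1. ∎

### 3.3 Proof of the lower bounds

We need two facts. The first lets us vary the size of the sample. For a finite measure $\mu$ on $\mathcal X$, a *$\mu$-sample* is obtained as follows: draw $s$ uniformly from $[1,2]$, draw points from a Poisson process of intensity $s\mu$, and label them according to $f_h$. For a $\mu$-sample $S^*$,
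$$E\Big[\sum_x\mu(x)\big(\varphi(x|S^*)-f_h(x)\big)^2;\ |S^*|<T\Big]\le L_T(\varphi,H).\tag{6}$$
Indeed, $\int_0^\infty\Pr\{\operatorname{Poi}(s|\mu|)=t\}\,ds=1/|\mu|$ for every $t$, where $|\mu|$ is the total mass. So integrating over all $s>0$ would give exactly the cumulative loss under $P=\mu/|\mu|$.

For the second fact, let $p$ be prime. A *line* in the plane $\mathbb F_p^2$ is a set $\{(u,au+b):u\in\mathbb F_p\}$. Let $\Delta_\ell(\psi)$ be the mean of a function $\psi$ over the line $\ell$ minus its mean over the plane. The points of a uniformly random line are pairwise independent, and each is uniform in its column. Hence
$$E_\ell|\Delta_\ell(\psi)|\le p^{-1/2}\qquad\text{whenever }|\psi|\le1.\tag{7}$$

Take $q$ disjoint planes, and let $H_{p,q}$ consist of the sets that meet each plane in a line or not at all. No three points of one plane are shattered, so the VC dimension is at most $2q$.

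**Lemma 2.** *There is a constant $K_0$ such that the following holds for all integers $k\ge1$ and primes $p\ge K_0^k$. If $T\ge17qk^2$, then every prior has $L_T(\varphi_W,H_{p,q})\ge cqk$. For priors concentrated on $C$, it is enough that $T\ge17qk$.*

*Proof.* Put $b:=k^2$ in the first case and $b:=k$ in the second. In each plane, independently, choose a uniform line and a number $a$ uniform in $[0,2k]$. Let $h$ be the union of these lines. In each plane let $\mu$ give mass $a/p$ to each point of the line and $b/p^2$ to each other point. By (6), it suffices to show that any one plane contributes an amount $L\ge ck$ to the left side of (6), averaged over these choices.

Fix a plane, with line $\ell$. We generate the $\mu$-sample in two parts. Let $S$ consist of the observations in the other planes, together with a Poisson sample of intensity $sb/p^2$ per point on all of this plane, labelled with probability $1/4$. Then $S$ is independent of $\ell$. Let $A_j$ be the first $j$ terms of an i.i.d. sequence of uniform points $w_1,w_2,\dots$ of $\ell$, labelled with probability $3/4$. The $\mu$-sample is $S$ with its points on $\ell$ deleted, plus $A_J$, where $J\sim\operatorname{Poi}(sa)$.

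For $j<2k$,
$$\Pr\{J=j\mid s\}=\frac{\Pr\{\operatorname{Poi}(2ks)>j\}}{2ks}\ge\frac1{8k}.$$
Consequently, for $j<k$,
$$E[a;J=j\mid s]=\frac{j+1}s\Pr\{J=j+1\mid s\}\ge\frac{j+1}{16k}.$$

Let $G$ be the event that $|S|\le16qb$, that $S$ has no point on $\ell$, and that
$$\iint\big|\Delta_\ell\big((g-\tfrac14)(g'-\tfrac14)\big)\big|\,dW_S(g)\,dW_S(g')\le p^{-1/4}.$$
We have $E|S|\le4qb$. By (7) and Markov's inequality,
$$\Pr(G)\ge3/4-2b/p-p^{-1/4}\ge1/2.$$
On $G$, every sample $S+A_j$ with $j<k$ has size below $T$.

Write $\varphi_j:=\varphi_W(\cdot|S+A_j)$. In the first case, let $G_j$ be the event that $G$ holds and $\varphi_i(w_{i+1})\in[1/8,3/8]$ for all $i<j$. In the second case, let $G_j:=G$. In both cases $W_S[A_j]\ge8^{-j}$ on $G_j$. Put
$$u_j:=\frac1{p^2}\sum_{x\notin\ell}\big(\varphi_j(x)-\tfrac14\big)^2,\qquad v_j:=\frac1p\sum_{x\in\ell}\big(\varphi_j(x)-\tfrac14\big)^2,$$
with both sums taken within the plane.

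The function $(\varphi_j-\frac14)^2$ is the integral of $(g-\frac14)(g'-\frac14)$ against two copies of $W_{S+A_j}$. So (1) shows that, on $G_j$,
$$v_j\le u_j+\xi,\qquad\text{where }\xi:=1/p+64^kp^{-1/4}.$$
Choose $K_0$ so that $k\xi\le1/512$, and put $\sigma:=\sum_{j<k}E[v_j;G_j]$. The errors off the line give
$$L\ge\frac b{8k}\sum_{j<k}E[u_j;G_j]\ge\frac b{8k}\Big(\sigma-\frac1{512}\Big).\tag{8}$$
Since $(z-\frac34)^2\ge\frac18-(z-\frac14)^2$, the errors on the line give
$$L\ge\sum_{j<k}\frac{j+1}{16k}\,E\big[\tfrac18-v_j;\,G_j\big]\ge\frac k{256}\Pr(G_{k-1})-\frac\sigma{16}.\tag{9}$$

In the first case, Markov's inequality gives $\Pr(G_j\setminus G_{j+1})\le64E[v_j;G_j]$, so $\Pr(G_{k-1})\ge1/2-64\sigma$. If $\sigma\le1/256$, then (9) gives $L\ge k/2048$. Otherwise (8) gives $L\ge k/4096$.

In the second case, (8) gives $\sigma\le8L+1/512$, and $\Pr(G_{k-1})\ge1/2$. Then (9) gives $\frac32L\ge k/512-1/8192$. ∎

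The next lemma shows that, in a large enough plane, the data can avoid the traps of all the posteriors that a short sample can produce.

**Lemma 3.** *There is a constant $K_1$ such that the following holds for all integers $m\ge1$. If $\log\log p\ge K_1m$ and $T>48m$, then every prior has $L_T(\varphi_W,H_{p,1})\ge cm$.*

*Proof.* Denote the loss by $L$. We may assume that $L\le2^{-25}m$. Say that $g$ is *moderate* at $x$ if $g(x)\in[1/8,3/8]$.

*Step 1: posterior draws are usually moderate.* Let $z_0,\dots,z_m$ be independent uniform points of the plane. Apply (6) with $h=\emptyset$ and a unit mass at each $z_i$. Split the sample into the part $S_0$ generated by the mass at $z_0$ and the part $S$ generated by the other masses. By symmetry, the term of $z_0$ in (6) is at most $L/m$.

Given $s$ and $S$, the sample $S_0$ is empty with probability at least $1/16$. It equals $\{(z_0,1)\}$ with probability at least $1/16$ as well. Let $a$ and $a'$ be the forecasts at $z_0$ in these two cases. Then
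$$E\big[(a-\tfrac14)^2+(a'-\tfrac14)^2;\ |S|\le16m\big]\le16L/m.$$
Since $\int g(z_0)^2\,dW_S=aa'$, we have
$$\int\big(g(z_0)-\tfrac14\big)^2dW_S=a\big(a'-\tfrac14\big)-\tfrac14\big(a-\tfrac14\big)\le|a'-\tfrac14|+|a-\tfrac14|.$$
By the Markov and Cauchy–Schwarz inequalities,
$$E\big[W_S\{g\text{ is not moderate at }z_0\};\ |S|\le16m\big]\le64\sqrt{32L/m}\le\tfrac1{16}.\tag{10}$$

*Step 2: a hard distribution.* There are at most $\binom{18m}{2m}\le2^{18m}$ samples $S'$ of size at most $16m$ on $z_1,\dots,z_m$. For each of them, independently draw a function $g_{S'}$ from $W_{S'}$. Partition the plane into cells according to which of these functions are moderate at a point. There are at most $M:=2^{2^{18m}}$ cells.

Let $Q$ be the cell of $z_0$, and let $\ell$ be a uniform line through $z_0$. The pair $(\ell,z_0)$ is independent of $z_1,\dots,z_m$ and of the functions $g_{S'}$. The line $\ell$ is uniform, and $z_0$ is uniform on it. Take $h=\ell$. Let $\mu$ be the sum of unit masses at $z_1,\dots,z_m$, a mass $m$ spread uniformly on $Q$, and a mass $m$ spread uniformly on $Q\cap\ell$.

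Unless one of $z_1,\dots,z_m$ lies on $\ell$, the $\mu$-sample can be written as $S+A$. Here $S$ is as in Step 1, and $A$ is generated by the last two masses. Put $\tau:=(128M)^{-32m}/16$. We exclude five events.

**(a)** One of $z_1,\dots,z_m$ lies on $\ell$, or $|S|>16m$, or $|A|>32m$. This has probability at most $m/p+1/4$.

**(b)** $|S|\le16m$ and $g_S$ is not moderate at $z_0$. By (10), this has probability at most $1/16$.

**(c)** $|Q|<p^2/(16M)$ or $|Q\cap\ell|<p/(16M)$. Summing over the cells, this has probability at most $1/8$.

**(d)** None of (a)–(c) occurs, but $W_S[A]<\tau$. To bound its probability, note that $g_S$ is then moderate on all of $Q$, and hence at every point of $A$. Let $A^\circ$ be generated like $A$, with the whole plane in place of $Q$. Outside (c), each value of $A$ of size at most $32m$ is at most $(16M)^{32m}$ times as likely as the same value of $A^\circ$. Given $S$ and $A^\circ$, the function $g_S$ still has law $W_S$. It is therefore moderate at all points of $A^\circ$ with probability at most $8^{|A^\circ|}W_S[A^\circ]$. So (d) has probability at most $(128M)^{32m}\tau=1/16$.

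**(e)** The sum of $\int|\Delta_\ell((g-\frac12)1_{Q'})|\,dW_{S'}(g)$ over all $S'$ and all cells $Q'$ exceeds $p^{-1/4}$. By (7), this has probability at most $M^2p^{-1/4}$.

If $K_1$ is large, then $p^{1/4}>128M^2/\tau$, and with probability at least $1/4$ none of (a)–(e) occurs.

*Step 3: the line goes unnoticed.* Suppose none of (a)–(e) occurs, and let $\varphi:=\varphi_W(\cdot|S+A)$. By (1),
$$\big|\Delta_\ell\big((\varphi-\tfrac12)1_Q\big)\big|\le p^{-1/4}/\tau<\frac1{128M}.$$
Since $|Q\cap\ell|\ge p/(16M)$, either the mean of $\varphi$ on $Q\cap\ell$ is below $5/8$, or its mean on $Q$ is above $1/2$. The mean of $f_h$ is $3/4$ on $Q\cap\ell$, and at most $1/4+8M/p\le3/8$ on $Q$. In both cases the sum in (6) is at least $m/64$. Also $|S+A|\le48m<T$. Hence $L\ge m/256$. ∎

*End of the proof of Theorem 1.* Let $H$ shatter $d$ points, let $P$ be uniform on them, and choose the trace of $h$ uniformly. Any predictor has expected error at least $1/16$ at each new point. Hence
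$$B_0\ge B\ge c\min\{T,d\}.\tag{11}$$

Put $q:=\lfloor d/2\rfloor$. Suppose that $T\ge17q$ and that $N/d$ exceeds a large constant. Take a prime $p$ between $\frac12\sqrt{N/q}$ and $\sqrt{N/q}$, so that $H_{p,q}$ fits into $\mathcal X$. Lemma 2, with the largest admissible $k$ in each case, gives
$$B\ge c\min\{T,\ \sqrt{dT},\ d\log(eN/d)\},\qquad B_0\ge c\min\{T,\ d\log(eN/d)\}.$$
In the remaining cases both inequalities follow from (11).

Finally, take a prime $p$ between $\frac12\sqrt N$ and $\sqrt N$. Lemma 3, with the largest admissible $m$, gives
$$B\ge c\min\{T,\ \log\log N\}.$$
If there is no such $p$ or $m$, this minimum is bounded by a constant, and (11) applies again. The two minima in our bounds on $B$ add up to at least $\Psi$, so $B\ge c\Psi$. ∎

## 4 Discussion

Theorem 1 separates three kinds of predictors: priors on the model, arbitrary priors, and arbitrary methods. The first gap shows that the advice of [15], to look outside $C$, can be worth an exponential factor even when the model is correct. The second shows that a Bayesian who follows this advice still falls short.

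On an infinite domain the second gap is as large as it can be. Take the disjoint union of all the planes $\mathbb F_p^2$, and let $H$ consist of the empty set and the individual lines. This class has VC dimension 2, so a loss of $O(\log^2T)$ is achievable. By Lemma 3, every prior has loss at least $cT$ for every $T>48$, even if it is chosen with knowledge of $T$.

The lower bounds are worst-case over $P$, and the hard $P$ depends on the horizon and, in Lemma 3, on the prior. They cover a Bayesian who also models $P$, provided $P$ and the regression function are independent a priori, since the forecasts are then the same. They do not cover priors that depend on the observed points or that tie the regression function to $P$. The theorem thus measures what is lost by treating the side information as irrelevant to the choice of prior.

Some questions remain. We have not determined the logarithmic factor between the two bounds. Our prior is tuned to the horizon, and we do not know whether one prior attains the same bound at all horizons. Finally, $B$ describes the worst class of a given dimension. It would be interesting to find the loss of the best prior for each class, and in particular to decide whether thresholds on $N$ ordered points also require $\log\log N$ observations.
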